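# Minimax rates for learning gradients from nonidentical data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient of a regression function indicates which variables matter and how they act together. We determine how fast it can be learned, in the norm of a reproducing kernel Hilbert space, from independent samples with changing marginal distributions. For kernels of Hölder order $s$ and gradients of regularity $r$, the minimax rate on a convex domain in $\mathbb R^n$ is
$$t^{-rs/((2r+1)s+1)}+\delta^{\min\{1,\;r(n+2s)/(n+s)\}}.$$
Here $t$ is the sample size and $\delta$ bounds the dual Hölder distance from the average marginal to a nondegenerate limit. At one value of $r$, our upper bound has an additional logarithmic factor. When $r\le1/2$, a one-pass online algorithm attains the optimal rate under a condition much weaker than exponential convergence of the marginals.

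2020 *Mathematics subject classification*: primary 68T05; secondary 62G08, 62C20.

*Keywords and phrases*: gradient learning, online algorithm, nonidentical sampling, minimax rate.

## 1. Introduction

In regression with many inputs, one often wants to know which coordinates influence the response and how their effects are related. Both questions can be answered from the gradient of the regression function, through the norms and inner products of its components.

Mukherjee and Zhou [15] proposed estimating this gradient in a reproducing kernel Hilbert space (RKHS) by fitting Taylor expansions between nearby samples. The learning exponents obtained for this method and its sparse version [19] deteriorate with the dimension. On a manifold they involve the intrinsic dimension instead [14], and Guo [5] found an exponent independent of the dimension when that dimension is large. Another approach is to differentiate a kernel ridge estimator [7, 13]. Hou and Li [9] recently showed that this is optimal for Sobolev losses over Hölder classes. All these results concern identically distributed samples.

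Smale and Zhou [16] studied online regression with marginals that converge exponentially in the dual of a Hölder space, and Hu and Zhou [10] allowed polynomial convergence. The work closest to ours is that of Dong [4], who carried the model of [16] over to gradients. Theorem 3.4 of [4] states a rate $t^{-\min\{\beta/2,\,\theta/2-\beta\}}$ in the RKHS norm for $0<2\beta<\theta<1/2$. This exponent is always below $1/12$. The approximation bound used in its proof corresponds to regularity $r=1/2$ in our notation, and the statement needs correction (Remark 2.4).

We obtain sharp results in the same norm and under the same kernel condition, for a convex domain and a limit density bounded above and below. Put
$$a=\frac{rs}{(2r+1)s+1},\qquad \gamma=\frac{n+s}{n+2s}.$$

- For $r\le 1/2$, a new online algorithm has rate $t^{-a}$ (Theorem 3.2). For $r=1/2$ and $s=1$, which covers smooth kernels, this is $t^{-1/6}$. The distances from the marginals to their limit need not even be summable.
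- For every $r>0$ and arbitrary drift $\delta$, a batch estimator has error of order $t^{-a}+\delta^{\min\{1,r/\gamma\}}$, with an extra factor $\sqrt{\log(4/\delta)}$ in the second term if $r=\gamma$ (Theorem 3.6). It does not need to know $\delta$ or the limit measure.
- No estimator improves either term uniformly over the admissible kernels (Theorem 3.7). In particular, for $r=1/2$ the optimal exponent $s/(4s+2)$ exceeds every exponent in [4] when $s\ge1/4$, while exponents close to $1/12$ are unattainable when $s<1/4$.

These results give the exact speed at which the marginals must converge for nonidentical sampling to cost nothing (Corollary 3.8). We know of no earlier sharp result on gradient learning from nonidentical data.

Several ingredients have precedents. The online algorithm uses the reflection of Hestenes [8]. Its analysis uses summation by parts, in the spirit of average derivative estimation [6], and second moment bounds of the kind in [1]. Linear estimators designed by convex programming are studied in [11] for a known signal set, whereas our signal set depends on the unknown limit measure. Measuring a design by an integral of its local hole size follows [12], and a relation between transport cost and maximal displacement appears in [2]. Our comparison of spectral subspaces is of Davis–Kahan type [3].

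Section 2 gives the assumptions and the two algorithms. Section 3 contains the error bounds and their proofs.

## 2. Notation and definitions

Let $X\subset\mathbb R^n$ be compact and convex with nonempty interior. After a translation and a dilation, $X$ contains the closed unit ball $\mathbb B$. Let $D$ be its diameter. For $0<h\le1$, the ball $Q(x,h)=(1-h)x+h\mathbb B$ lies in $X$, and its points are within distance $Dh$ of $x$.

The samples $(x_i,y_i)\in X\times[-M,M]$ are independent. The input $x_i$ has law $\rho_X^{(i)}$, and $y_i$ has conditional law $\rho(\cdot|x_i)$. We write $f_\rho(x)=\int y\,d\rho(y|x)$ and seek $f_*=\nabla f_\rho$. Fix $0<s\le1$. The Hölder space $C^s(X)$ has norm $\|\cdot\|_\infty+|\cdot|_{C^s}$, and $\|\cdot\|_*$ is the dual norm.

For a Mercer kernel $K$, let $\mathcal H=\mathcal H_K^n$, with norm $\|\cdot\|$. For a probability measure $\mu$, define $L_\mu u=\int u(x)K_x\,d\mu(x)$ on $\mathcal H$, so that $\langle L_\mu u,v\rangle=\int u\cdot v\,d\mu$. We assume the following throughout.

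**(A1)** $\|K_x\|_K\le\kappa$ and $\|K_x-K_{x'}\|_K\le\kappa_s|x-x'|^s$ on $X$.

**(A2)** The unknown reference measure $\rho_X$ has a density with values in $[p_0,p_1]$, where $0<p_0<|X|^{-1}<p_1$.

**(A3)** With $L=L_{\rho_X}$ and a given $r>0$, we have $f_*=L^rg$ for some $g$ with $\|g\|\le R$.

The marginals $\rho_X^{(i)}$ need not have densities. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $X,r,s,\kappa,\kappa_s,p_0,p_1,M,R$.

In place of a Taylor expansion we use the line integral
$$\phi(x,x')=(x'-x)\int_0^1K_{x+\theta(x'-x)}\,d\theta\in\mathcal H .$$
It satisfies $\langle f_*,\phi(x,x')\rangle=f_\rho(x')-f_\rho(x)$ exactly. Also $\|\phi\|\le\kappa D$, and $\phi$ is $s$-Hölder in each argument.

**Definition 2.1.** Draw $z,x$ independently and uniformly from $X$. Let $w$ be the point where the ray from $z$ through $x$ leaves $X$. Set
$$k(\theta)=(w-z)K_{z+\theta(w-z)}\quad(0\le\theta\le1),$$
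$$k(1+\theta)=4k(1-2\theta)-3k(1-\theta)\quad(0<\theta\le1/4).$$
Let $\theta_0=1/(4D)$, and let $q$ be the symmetric triangular probability density on $[\theta_0,5/4]$. A *probe* is the random element $\zeta=k(\theta)$, where $\theta$ is drawn independently from $q$.

Probes use no data, and $\|\zeta\|\le7\kappa D$.

**Definition 2.2 (Online algorithm).** Let $\phi_i=\phi(x_{2i-1},x_{2i})$, and let $\zeta_i$ be independent probes. Starting from $g_1=f_1=0$, put
$$
\begin{aligned}
g_{i+1}&=g_i-\eta\,\{\langle g_i,\phi_i\rangle-(y_{2i}-y_{2i-1})\}\,\phi_i,\\
f_{i+1}&=f_i-\beta\,\langle f_i-g_i,\zeta_i\rangle\,\zeta_i .
\end{aligned}\tag{2.1}
$$

The first recursion fits the data. The second smooths the first and supplies the output. Step $i$ needs $O(i)$ values of $K$ or of its integrals along at most two segments.

For the second algorithm, let $\mathcal G$ be the closed subspace of gradient fields in $\mathcal H$. Each $u\in\mathcal G$ has the potential $F_u(x)=\langle u,\phi(0,x)\rangle$. Given $t$ samples, let $\hat\mu$ be the empirical measure of the inputs and $\hat L=L_{\hat\mu}$. Let $P_\tau$ be the spectral projection of $\hat L$ for $[\tau,\infty)$. Let $Su$ and $\tilde y$ be the vectors $(F_u(x_i))_{i\le t}$ and $(y_i)_{i\le t}$, each with its mean subtracted.

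**Definition 2.3 (Batch estimator).** Call $\tau\in\{2^{1-k}\kappa^2:0\le k\le t\}$ *feasible* if some linear map $G:\mathbb R^t\to\operatorname{ran}P_\tau$ satisfies
$$\|P_\tau u-GSu\|\le\tfrac12\|u\|\qquad\text{for all }u\in\mathcal G.\tag{2.2}$$
Let $G_\tau$ be the solution of least Hilbert–Schmidt norm. Let $\hat\tau$ be the smallest feasible minimizer of $\tau^{2r}+\|G_\tau\|_{HS}^2$, and put
$$\hat f=\operatorname*{argmin}_{u\in\mathcal G}\ \big\{\|(I-P_{\hat\tau})u\|^2+\|G_{\hat\tau}(Su-\tilde y)\|^2\big\}.\tag{2.3}$$

The value $\tau=2\kappa^2$ is always feasible, with $P_\tau=0$ and $G_\tau=0$.

**Remark 2.4.** Theorem 3.4 of [4] cannot hold as printed. The Gaussian weight there lacks the normalization used in [15], and $\ell e^{-\ell^2/2\sigma^2}\le\sigma$ for all $\ell\ge0$. For large $t$, its iterates therefore satisfy
$$\|\mathbf f_{t+1}\|\le(1-\eta_t\lambda_t)\|\mathbf f_t\|+2M\kappa\eta_t\sigma .$$
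The stated parameters have $\sigma/\lambda_t\to0$ and $\sum\eta_t\lambda_t=\infty$, so $\mathbf f_t\to0$. Moreover, any uniform rate needs hypotheses beyond $f_*\in\mathcal H$. The first example in the proof of Theorem 3.7 gives a constant lower bound when $r=0$, and inputs confined to a hyperplane do not in general determine the normal derivative. This is why we impose (A2) and (A3). We use no result of [4].

## 3. Main results

We begin with the online algorithm. Define
$$\Gamma=\iint\phi(x,x')\otimes\phi(x,x')\,d\rho_X(x)\,d\rho_X(x'),\qquad B=\mathbb E\,\zeta\otimes\zeta .$$
The reflection in Definition 2.1 allows us to sum by parts without boundary terms, which gives the following factorization.

**Lemma 3.1.** *For $0<h\le1$ and $u\in\mathcal H$,*
$$\|L^{1/2}u\|\lesssim\|B^{1/2}u\|\lesssim h^{-1}\|\Gamma^{1/2}u\|+h^s\|u\|.\tag{3.1}$$
*Moreover, there are operators $Z_1,Z_2$ such that*
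$$B=Z_1\Gamma^{1/2}+B^{1/2}Z_2,\qquad\|Z_1\|_{HS}\lesssim h^{s-1},\quad\|Z_2\|_{HS}\lesssim h^s.\tag{3.2}$$

*Proof.* It suffices to treat $h\le\theta_0/2$. In Definition 2.1, write $x=z+\vartheta(w-z)$. Polar coordinates about $z$ show that $\vartheta$ has density $n\vartheta^{n-1}$ on $[0,1]$ and is independent of $(z,w)$. Since $\vartheta\ge|x-z|/D$ and $q\gtrsim1$ on $[2\theta_0,1]$,
$$\langle Bu,u\rangle\gtrsim\iint_{|x-z|\ge1/2}\{u(x)\cdot(x-z)\}^2\,dz\,dx\gtrsim\int_X|u|^2dx\gtrsim\langle Lu,u\rangle .$$
The middle inequality holds because a slab of width one misses a fixed fraction of $\mathbb B$.

Let $\Phi(\theta)=\int_0^\theta k$. Then $\Phi(\theta)=\phi(z,z+\theta(w-z))$ for $\theta\le1$, and $\Phi(1+\theta)=3\Phi(1-\theta)-2\Phi(1-2\theta)$. The same polar coordinates give
$$\mathbb E\int_{\theta_0/2}^{5/4}\langle\Phi(\theta),u\rangle^2\,d\theta\lesssim\|\Gamma^{1/2}u\|^2.\tag{3.3}$$
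The function $k$ is continuous at $1$, hence $s$-Hölder on $[0,5/4]$. So $k_h(\theta)=h^{-1}\{\Phi(\theta)-\Phi(\theta-h)\}$ satisfies $\|k-k_h\|\lesssim h^s$. Together with (3.3), this proves the second inequality in (3.1).

Extend $qk$ by zero to an $s$-Hölder function on $\mathbb R$. A shift of variable gives
$$Bu=\mathbb E\int_{\theta_0/2}^{5/4}\frac{(qk)(\theta)-(qk)(\theta+h)}h\,\langle\Phi(\theta),u\rangle\,d\theta+\mathbb E\int qk\,\langle k-k_h,u\rangle\,d\theta .$$
By (3.3), the map $u\mapsto\langle\Phi,u\rangle$ into $L^2(d\mathbb P\,d\theta)$ is a bounded operator composed with $\Gamma^{1/2}$. The difference quotient has norm $\lesssim h^{s-1}$, so integration against it has Hilbert–Schmidt norm $\lesssim h^{s-1}$. This defines $Z_1$.

The second term is $J^*J'u$, where $Ju=\sqrt q\,\langle k,u\rangle$ and $J'u=\sqrt q\,\langle k-k_h,u\rangle$. Since $J^*J=B$, we have $J=OB^{1/2}$ with a partial isometry $O$. Take $Z_2=O^*J'$, and note that $\|J'\|_{HS}\lesssim h^s$. □

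**Theorem 3.2.** *Let $0<r\le1/2$ and $T\ge1$. In (2.1), take $\eta=c_0T^{-2a}$ and $\beta=c_0T^{a/r-1}$, where $c_0=(7\kappa D)^{-2}$. Then*
$$\big(\mathbb E\|f_{T+1}-\nabla f_\rho\|^2\big)^{1/2}\lesssim T^{-a}+T^{-2a}\mathcal E_T,\qquad\mathcal E_T=\sum_{i=1}^{2T}\|\rho_X^{(i)}-\rho_X\|_* .$$

Exponential convergence makes $\mathcal E_T$ bounded, whereas $\mathcal E_T=O(T^a)$ already gives the rate $T^{-a}$. Restarting on blocks of doubling length removes the need to know $T$.

*Proof.* Put $h=T^{-a/(2rs)}$, $\nu=rs/(1+s)\le1/4$ and $\Lambda=\sqrt\eta+\eta\mathcal E_T$. We must bound the error by a multiple of $\Lambda$. The parameters satisfy
$$\beta T\asymp h^{-2s},\qquad\beta h^{s-1}\asymp\sqrt{\eta/T},\qquad(\beta T)^{-r}\asymp(\eta T)^{-\nu}\asymp\sqrt\eta .\tag{3.4}$$
For a random element $e$, let $\|e\|_2=(\mathbb E\|e\|^2)^{1/2}$ and $[e]=\|\mathbb E\,e\otimes e\|^{1/2}$. Both are norms. For a deterministic operator $A$, we have $[Ae]\le\|A\|[e]$ and $\|Ae\|_2\le\|A\|_{HS}[e]$.

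*Step 1: deterministic bounds.* Let $U=I-\eta\Gamma$ and $V=I-\beta B$, which are positive contractions. For $j\ge1$,
$$\|\Gamma^{1/2}U^{j-1}\|\lesssim(\eta j)^{-1/2},\qquad\|B^{1/2}V^{j-1}\|\lesssim(\beta j)^{-1/2}.$$
Hölder's inequality gives $\|L^ru\|\le\|L^{1/2}u\|^{2r}\|u\|^{1-2r}$. Using (3.1) and optimizing its free parameter,
$$\|L^ru\|\lesssim\|B^{1/2}u\|^{2r}\|u\|^{1-2r}\lesssim\|\Gamma^{1/2}u\|^{2\nu}\|u\|^{1-2\nu}.$$
Since $\|Af_*\|\le R\|L^rA\|$ for self-adjoint $A$, it follows that
$$\|V^Tf_*\|\lesssim(\beta T)^{-r},\quad\|U^{j-1}f_*\|\lesssim(\eta j)^{-\nu},\quad\|\Gamma^{1/2}U^{j-1}f_*\|\lesssim(\eta j)^{-1/2-\nu}.\tag{3.5}$$

*Step 2: the first recursion.* Let $\Gamma_i=\mathbb E\,\phi_i\otimes\phi_i$ and $\omega_i=\|\Gamma_i-\Gamma\|$. For unit $u$, the function $\langle u,\phi\rangle^2$ has bounded $C^s$ norm in each argument. Replacing one marginal at a time gives $\sum_{i\le T}\omega_i\lesssim\mathcal E_T$.

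Put $e_i=g_i-f_*$ and $\varepsilon_i=y_{2i}-y_{2i-1}-\langle f_*,\phi_i\rangle$. Then $|\varepsilon_i|\le4M$, $\varepsilon_i$ is centred given the inputs, and
$$e_{i+1}=(I-\eta\,\phi_i\otimes\phi_i)e_i+\eta\varepsilon_i\phi_i .$$
Let $c=\max\{\|f_*\|^2,16M^2\eta\}$. If $\mathbb E\,e_i\otimes e_i\le cI$, then independence and $\eta\|\phi_i\|^2\le1$ give
$$\mathbb E\,e_{i+1}\otimes e_{i+1}\le c(I-\eta\Gamma_i)+16M^2\eta^2\Gamma_i\le cI .$$
Hence $[e_i]\lesssim1$ for all $i$. Consequently the martingale differences $\xi_i=(\varepsilon_i-\langle e_i,\phi_i\rangle)\phi_i+\Gamma_ie_i$ satisfy
$$\mathbb E\,\xi_i\otimes\xi_i\lesssim\Gamma_i\le\Gamma+\omega_iI.\tag{3.6}$$
Iterating the recursion, we obtain $e_j=e_j'+e_j''+e_j'''$, where
$$e_j'=-U^{j-1}f_*,\qquad e_j''=\eta\sum_{i<j}U^{j-1-i}\xi_i,\qquad e_j'''=\eta\sum_{i<j}U^{j-1-i}(\Gamma-\Gamma_i)e_i .$$
By (3.6), $[e_j'']^2\lesssim\eta+\eta^2\mathcal E_T\lesssim\Lambda^2$. Also $[e_j''']\lesssim\eta\mathcal E_T$. Therefore
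$$[e_j]\lesssim(\eta j)^{-\nu}+\Lambda\qquad(j\le T).\tag{3.7}$$

*Step 3: the second recursion.* Put $d_i=f_i-f_*$ and $\chi_i=(B-\zeta_i\otimes\zeta_i)(d_i-e_i)$. Then $d_{i+1}=Vd_i+\beta Be_i+\beta\chi_i$. By (3.2),
$$d_{T+1}=-V^Tf_*+\beta\sum_{j\le T}V^{T-j}\chi_j+\beta\sum_{j\le T}V^{T-j}B^{1/2}Z_2e_j+\beta\sum_{j\le T}V^{T-j}Z_1\Gamma^{1/2}e_j .$$
We bound the four terms in $\|\cdot\|_2$. The first is $\lesssim\sqrt\eta$ by (3.4) and (3.5).

For the second, let $m_i=\langle d_i-e_i,\zeta_i\rangle$. Since $d_{i+1}=d_i-\beta m_i\zeta_i$ and $\beta\|\zeta_i\|^2\le1$,
$$\|d_{i+1}\|^2\le\|d_i\|^2-\tfrac12\beta m_i^2+2\beta\langle e_i,\zeta_i\rangle^2 .$$
Summing and using $[e_i]\lesssim1$ gives $\beta\sum_i\mathbb Em_i^2\lesssim1+\beta T\lesssim\beta T$. The $\chi_i$ are martingale differences with $\|\chi_i\|_2^2\lesssim\mathbb Em_i^2$. So the squared norm of the second term is $\lesssim\beta^2T\lesssim\eta$.

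By (3.7), the third term is at most a multiple of
$$\beta h^s\sum_{j\le T}\{\beta(T-j+1)\}^{-1/2}\{(\eta j)^{-\nu}+\Lambda\}\lesssim h^s\sqrt{\beta T}\,\{(\eta T)^{-\nu}+\Lambda\}\lesssim\Lambda .$$

In the fourth term, the contributions of $e_j'$ and $e_j'''$ are respectively at most multiples of
$$\sqrt{\eta/T}\sum_{j\le T}(\eta j)^{-1/2-\nu}\lesssim(\eta T)^{-\nu},\qquad\sqrt{\eta/T}\sum_{i<j\le T}\frac{\eta\,\omega_i}{\sqrt{\eta(j-i)}}\lesssim\eta\mathcal E_T .$$
The contribution of $e_j''$ is $\sum_iN_i\xi_i$, where
$$N_i=\beta\eta\sum_{i<j\le T}V^{T-j}Z_1\Gamma^{1/2}U^{j-1-i}.$$
Use an eigenbasis of $\Gamma$ in the domain and an eigenbasis of $B$ in the range. In a column belonging to the eigenvalue $\lambda$ of $\Gamma$, each entry of $N_i$ is the corresponding entry of $Z_1$ multiplied by a number between $0$ and $\beta\min\{\lambda^{-1/2},\eta T\lambda^{1/2}\}$. Thus
$$\|N_i\Gamma^{1/2}\|_{HS}\le\beta\|Z_1\|_{HS},\qquad\|N_i\|_{HS}\le\beta\sqrt{\eta T}\,\|Z_1\|_{HS}.$$
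By (3.6) and (3.4),
$$\Big\|\sum_iN_i\xi_i\Big\|_2^2\lesssim\frac\eta T\,(T+\eta T\mathcal E_T)\lesssim\Lambda^2 .$$
This proves the theorem. □

To handle arbitrary drift, we need to know how much information remains in a measure that may be singular or have holes.

**Proposition 3.3.** *There are constants $\delta_0,C_1>0$ with the following property. Let $\mu$ be a probability measure with $\|\mu-\rho_X\|_*\le\delta$, where $0<\delta\le\delta_0$, and let $C_1\delta^{1/\gamma}\le\tau\le1$. If the $u_j\in\mathcal G$ are orthonormal and $\langle Lu_j,u_j\rangle\ge\tau$ for each $j$, then*
$$\sum_j\frac1{\operatorname{Var}_\mu(F_{u_j})}\lesssim\tau^{-1-1/s}.$$

*Proof. Step 1: a local scale.* By (A2), there is $c_1>0$ such that $\int(b-|x-z|)_+\,d\rho_X(x)\ge2c_1b^{n+1}$ for every closed ball $\mathbb B(z,b)\subset X$. Call such a ball *light* if its $\mu$-measure is below $c_1b^{n+1}$.

For finitely many disjoint light balls, the function $\sum_lb_l^{s-1}(b_l-|x-z_l|)_+$ has $C^s$ norm at most $1+D^s$. Its integral against $\rho_X-\mu$ is at least $c_1\sum b_l^{n+s}$. Hence every disjoint family of light balls satisfies
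$$\sum_lb_l^{n+s}\lesssim\delta,\qquad\sum_lb_l^{n+2s}\le\Big(\sum_lb_l^{n+s}\Big)^{1/\gamma}\lesssim\delta^{1/\gamma}.$$
Define
$$\varrho(x)=\max\Big\{\delta^{1/(2s\gamma)},\ \sup_{\mathbb B(z,b)\text{ light}}\Big(8b-\frac{|x-z|}{2D}\Big)\Big\}.$$
This function is $1/(2D)$-Lipschitz, and $\varrho\le1$ if $\delta_0$ is small.

Vitali's covering lemma gives disjoint light balls $\mathbb B(z_l,b_l)$ such that every light ball of radius $b$ meets one of them with $b_l\ge b/2$. It follows that
$$\varrho^{2s}\le\delta^{1/\gamma}+\sum_l(16b_l)^{2s}\,\mathbf 1_{\mathbb B(z_l,(32D+3)b_l)},\qquad\text{so}\qquad\int_X\varrho^{2s}dx\lesssim\delta^{1/\gamma}.\tag{3.8}$$
No ball of radius $\varrho(x)/4$ inside $Q(x,\varrho(x))$ is light, since otherwise $\varrho(x)\ge2\varrho(x)-\varrho(x)/2$.

*Step 2: one function.* Let $u=\nabla F\in\mathcal G$ have norm one, the additive constant in $F$ being arbitrary. Put
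$$A(x)=\varrho(x)^{-n}\int_{Q(x,\varrho(x))}F^2\,d\mu .$$
If $x'\in Q(x,\varrho(x))$, then $|\varrho(x')-\varrho(x)|\le\varrho(x)/2$. Fubini's theorem therefore gives $\int_XA\,dx\lesssim\int F^2d\mu$.

Fix $x$, write $\varrho=\varrho(x)$, and let $\ell$ be the first-order Taylor polynomial of $F$ at $x$. By (A1), $|F-\ell|\lesssim\varrho^{1+s}$ on $Q(x,\varrho)$. Let $z$ be the centre of this ball. Moving from $z$ a distance $3\varrho/4$ in one of the directions $\pm u(x)$, we find a ball of radius $\varrho/4$ inside $Q(x,\varrho)$ on which
$$|\ell|\ge|\ell(z)|+\tfrac12\varrho|u(x)|\gtrsim|F(x)|+\varrho|u(x)| .$$
(Any direction serves if $u(x)=0$.) This smaller ball is not light. Averaging over it with respect to $\mu$ gives
$$F(x)^2+\varrho(x)^2|u(x)|^2\lesssim A(x)+\varrho(x)^{2+2s}.\tag{3.9}$$

Now fix $0<h\le1/2$. If $\varrho(x)\ge h$, then (3.9) gives $|u(x)|^2\lesssim h^{-2}A(x)+\varrho(x)^{2s}$. If $\varrho(x)<h$, we use instead
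$$|u(x)|^2\lesssim h^{-n-2}\int_{Q(x,h)}\ell^2\,dx'\lesssim h^{-n-2}\int_{Q(x,h)}\{F^2+(F-\ell)^2\}\,dx' .$$
In this case $\varrho\le3h/2$ on $Q(x,h)$, so (3.9) gives $h^{-2}F^2\lesssim h^{-2}A+\varrho^{2s}$ there.

Integrate both cases over $x$. The maps $x\mapsto(1-h)x+hz$ have Jacobian at least $2^{-n}$. With (3.8) and the integral form of the Taylor remainder, we get
$$\langle Lu,u\rangle\lesssim h^{-2}\operatorname{Var}_\mu(F_u)+\Omega_h(u)+\delta^{1/\gamma},\tag{3.10}$$
where
$$\Omega_h(u)=\int_X\int_{\mathbb B}\int_0^1|u(x+\theta h(z-x))-u(x)|^2\,d\theta\,dz\,dx .$$

*Step 3: summation.* Bessel's inequality gives
$$\sum_j|u_j(x)|^2\le n\kappa^2,\qquad\sum_j|u_j(x)-u_j(x')|^2\le n\kappa_s^2|x-x'|^{2s}.\tag{3.11}$$
So there are at most $n\kappa^2/\tau$ indices, and $\sum_j\Omega_h(u_j)\lesssim h^{2s}$. Write $v_j=\operatorname{Var}_\mu(F_{u_j})$. If $C_1$ is large, (3.10) yields a constant $C_2$ with
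$$\tau\le C_2\{h^{-2}v_j+\Omega_h(u_j)\}\qquad(0<h\le1/2).$$
Let $h_j$ be the largest element of $\{1/2,1/4,\dots\}$ with $C_2\Omega_{h_j}(u_j)\le\tau/2$. Then $h_j\gtrsim\tau^{1/(2s)}$ and $1/v_j\lesssim\tau^{-1}h_j^{-2}$. It remains to show that $\sum h_j^{-2}\lesssim\tau^{-1/s}$.

The indices with $h_j=1/2$ contribute $O(1/\tau)$. For all other indices, $\Omega_{2h_j}(u_j)\gtrsim\tau$. If $s<1$, these contribute at most a multiple of
$$\tau^{-1}\sum_{\text{dyadic }h\gtrsim\tau^{1/(2s)}}h^{2s-2}\lesssim\tau^{-1/s}.$$
If $s=1$, the $u_j$ are Lipschitz. Integration along segments and the same Jacobian bound give $\Omega_h(u_j)\lesssim h^2\int_X|\nabla u_j|^2$. Hence $h_j^{-2}\lesssim\tau^{-1}\int_X|\nabla u_j|^2$. By (3.11), $\sum_j|\nabla u_j|^2\le n^2\kappa_1^2$ almost everywhere, so the contribution is again $O(1/\tau)$. □

The next lemma converts such a sum into a solution of (2.2).

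**Lemma 3.4.** *Let $\mathcal V$ be a finite-dimensional Hilbert space, and let $P:\mathcal G\to\mathcal V$ and $S:\mathcal G\to\mathbb R^t$ be bounded, with $\|P\|\le1$. Suppose that $\sum_j\|Su_j\|^{-2}\le W$ for every finite orthonormal family with all $\|Pu_j\|>1/2$. Then some $G:\mathbb R^t\to\mathcal V$ satisfies $\|P-GS\|\le1/2$ and $\|G\|_{HS}^2\le W$.*

*Proof.* Replacing $\mathcal G$ by $(\ker P\cap\ker S)^\perp$, we may assume that it has finite dimension. The set $\{GS+N:\|G\|_{HS}^2\le W,\ \|N\|\le1/2\}$ is compact and convex. Under the trace pairing, its support function at $A:\mathcal V\to\mathcal G$ is $\sqrt W\|SA\|_{HS}+\frac12\|A\|_1$, where $\|\cdot\|_1$ is the trace norm.

Take a singular value decomposition $Av_j=m_ju_j$. By the Cauchy–Schwarz inequality,
$$\operatorname{tr}(PA)\le\frac12\sum_jm_j+\sum_{\|Pu_j\|>1/2}m_j\le\frac12\|A\|_1+\sqrt W\Big(\sum_jm_j^2\|Su_j\|^2\Big)^{1/2}.$$
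The right-hand side is the support function. So $P$ belongs to the set, by the separation theorem. □

We also need a probability estimate. Write $\mu_t=t^{-1}\sum_{i\le t}\rho_X^{(i)}$.

**Lemma 3.5.** *For all large $t$, with probability at least $1-2/t$,*
$$\Delta:=\|\hat L-L_{\mu_t}\|\lesssim\sqrt{\frac{\log t}t}\qquad\text{and}\qquad\operatorname{Var}_{\mu_t}(F_u)\lesssim\frac{\|Su\|^2+\log t}t$$
*for all unit vectors $u\in\mathcal G$.*

*Proof.* The number $\Delta$ is at most the Hilbert–Schmidt norm of the corresponding difference on the scalar space $\mathcal H_K$. That norm has mean at most $\kappa^2/\sqrt t$, and it changes by at most $2\kappa^2/t$ when one input changes. McDiarmid's inequality gives the first bound with probability at least $1-1/t$.

For the second we use the matrix Chernoff inequality [17, Theorem 1.1]: if the $Y_i$ are independent positive semidefinite $d\times d$ matrices with $\|Y_i\|\le b$ and $\sum\mathbb EY_i=I$, then $\sum Y_i\ge I/2$ with probability at least $1-de^{-1/(8b)}$.

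Let $\Psi(x)=(1,\phi(0,x))\in\mathbb R\oplus\mathcal H$. Let $\Psi'$ be its projection onto the span of its values on a $t^{-1/s}$-net of $X$. This span has dimension $d\lesssim t^{n/s}$, and $\|\Psi-\Psi'\|\lesssim1/t$. On the span, put $\lambda=C_3t^{-1}\log t$ and
$$\Sigma=\int\Psi'\otimes\Psi'\,d\mu_t+\lambda I,\qquad Y_i=t^{-1}\Sigma^{-1/2}\{\Psi'(x_i)\otimes\Psi'(x_i)+\lambda I\}\Sigma^{-1/2}.$$
Then $\|Y_i\|\lesssim1/(t\lambda)$. For large $C_3$, with probability at least $1-1/t$,
$$\int\Psi'\otimes\Psi'\,d\mu_t\le2\int\Psi'\otimes\Psi'\,d\hat\mu+\lambda I .$$
Evaluate these quadratic forms at the projection of the bounded vector $(-\int F_u\,d\hat\mu,\,u)$, and replace $\Psi'$ by $\Psi$. □

Our second main result covers every regularity and every amount of drift. For $0\le\delta\le2$, put
$$\Theta(\delta)=\begin{cases}\delta^{r/\gamma},&r<\gamma,\\ \delta\sqrt{\log(4/\delta)},&r=\gamma,\\ \delta,&r>\gamma,\end{cases}\qquad\Theta(0)=0 .$$

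**Theorem 3.6.** *Let $r>0$ and $\|\mu_t-\rho_X\|_*\le\delta\le2$. The estimator (2.3) satisfies*
$$\big(\mathbb E\|\hat f-\nabla f_\rho\|^2\big)^{1/2}\lesssim t^{-a}+\Theta(\delta).$$

*Proof. Step 1: error decomposition.* Define $A=I-P_{\hat\tau}+G_{\hat\tau}S$ on $\mathcal G$. By (2.2), $\|Au\|\ge\|u\|/2$. The objective in (2.3) equals $\|Au-G_{\hat\tau}\tilde y\|^2$. Hence $\hat f$ exists and is unique, and $A\hat f$ is the orthogonal projection of $G_{\hat\tau}\tilde y$ onto the range of $A$. It follows that $\|\hat f-f_*\|\le2\|Af_*-G_{\hat\tau}\tilde y\|$.

Given the inputs, $\tilde y-Sf_*$ is centred with covariance at most $M^2I$. Therefore
$$\mathbb E\big(\|\hat f-f_*\|^2\mid x_1,\dots,x_t\big)\le4\|(I-P_{\hat\tau})f_*\|^2+4M^2\|G_{\hat\tau}\|_{HS}^2.\tag{3.12}$$
The right-hand side is always $O(1)$, because $2\kappa^2$ is feasible. Since $2a<1$, we may thus assume that $t$ is large, that $\delta$ is small, and that the event of Lemma 3.5 holds. Since $\Theta(1/t)\lesssim t^{-a}$, we may also assume that $\delta\ge1/t$.

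*Step 2: comparison of $\hat L$ and $L$.* Let $\|u\|=1$ and $m=\|u\|_\infty=|u(x)|$. By (A1), $|u|\ge m/2$ on $Q(x,cm^{1/s})$ for a small constant $c$. So $\langle Lu,u\rangle\gtrsim m^{2+n/s}$, that is, $\|u\|_\infty\lesssim\langle Lu,u\rangle^{1-\gamma}$. For unit vectors $u,v$ we have $\|u\cdot v\|_{C^s}\lesssim\|u\|_\infty+\|v\|_\infty$, and hence
$$|\langle(\hat L-L)u,v\rangle|\lesssim\Delta+\delta\{\langle Lu,u\rangle^{1-\gamma}+\langle Lv,v\rangle^{1-\gamma}\}.\tag{3.13}$$
Let $\tau_0=t^{-a/r}+C_4\delta^{1/\gamma}$ with $C_4\ge8C_1$ large, and let $\tau_*$ be the grid point in $[\tau_0,2\tau_0)$. As $a/r<1/2$, we have $\Delta/\tau_*\to0$. Young's inequality in (3.13) gives, for unit $u$,
$$|\langle(\hat L-L)u,u\rangle|\le\tfrac12\langle Lu,u\rangle+\tau_*/16.\tag{3.14}$$

*Step 3: sample error.* Let $u_j\in\mathcal G$ be orthonormal with $\|P_{\tau_*}u_j\|>1/2$. Then $\langle\hat Lu_j,u_j\rangle\ge\tau_*/4$, so $\langle Lu_j,u_j\rangle\ge\tau_*/8$ by (3.14). Proposition 3.3 yields
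$$\sum_j1/\operatorname{Var}_{\mu_t}(F_{u_j})\lesssim\tau_*^{-1-1/s}\le t^{1-2a}.$$
In particular, each variance is $\gtrsim t^{2a-1}$, which dominates $t^{-1}\log t$. Lemma 3.5 then gives $\|Su_j\|^2\gtrsim t\operatorname{Var}_{\mu_t}(F_{u_j})$, so $\sum_j\|Su_j\|^{-2}\lesssim t^{-2a}$. By Lemma 3.4, $\tau_*$ is feasible and $\|G_{\tau_*}\|_{HS}^2\lesssim t^{-2a}\le\tau_*^{2r}$. The choice of $\hat\tau$ implies
$$\hat\tau\lesssim\tau_*,\qquad\|G_{\hat\tau}\|_{HS}^2\lesssim\tau_*^{2r}.\tag{3.15}$$

*Step 4: approximation error.* Put $\tau=\max\{\hat\tau,\tau_*\}\asymp\tau_*$, $\Pi=I-P_{\hat\tau}$ and $\tau_k=2^k\tau$. Let $E_0$ be the spectral projection of $L$ for $[0,2\tau)$, and $E_k$ that for $[\tau_k,2\tau_k)$ when $k\ge1$. By (3.14), unit vectors $u\in\operatorname{ran}\Pi$ satisfy $\langle Lu,u\rangle\le3\tau$. So (3.13) gives
$$\|\Pi(L-\hat L)E_k\|\lesssim\Delta+\delta\tau_k^{1-\gamma}\qquad(k\ge1).$$
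Since $\Pi$ commutes with $\hat L$,
$$\tau_k\|\Pi E_k\|\le\|\Pi LE_k\|\le\tau\|\Pi E_k\|+\|\Pi(L-\hat L)E_k\| .$$
Thus $\|\Pi E_k\|\lesssim\Delta/\tau_k+\delta\tau_k^{-\gamma}$ for $k\ge1$. Expanding $f_*=\sum_kE_kL^rg$ and applying the Cauchy–Schwarz inequality,
$$\|\Pi f_*\|^2\lesssim\tau^{2r}+\Delta^2\sum_k\tau_k^{2r-2}+\delta^2\sum_k\tau_k^{2(r-\gamma)},$$
where both sums run over $k\ge1$ with $\tau_k\le\kappa^2$.

The second term is $\lesssim\Delta^2\tau^{2r-2}\lesssim\tau^{2r}$ if $r<1$, and $\lesssim t^{-1}\log^2t\lesssim t^{-2a}$ if $r\ge1$. The third term is $\lesssim\Theta(\delta)^2$ in each of the three cases, because $\tau\gtrsim\delta^{1/\gamma}$. Finally, $\tau^{2r}\lesssim t^{-2a}+\delta^{2r/\gamma}\lesssim t^{-2a}+\Theta(\delta)^2$. Substituting these bounds and (3.15) into (3.12) completes the proof. □

We now show that these bounds cannot be improved.

**Theorem 3.7.** *For every $r>0$, $t\ge1$ and $0\le\delta\le2$, there is a kernel satisfying (A1), of rank at most $\max\{n,2\}$, for which*
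$$\inf_{\tilde f}\ \sup\ \mathbb E\|\tilde f-\nabla f_\rho\|\gtrsim t^{-a}+\delta^{\min\{1,r/\gamma\}}.$$
*The infimum is over all estimators based on $t$ samples. The supremum is over the problems satisfying (A2), (A3) and $\|\rho_X^{(i)}-\rho_X\|_*\le\delta$ for all $i\le t$.*

*Proof.* We give three examples, with lower bounds $t^{-a}$, $\delta^{r/\gamma}$ and $\delta$; the largest of these proves the claim. Outputs take the values $\pm M$, so $f_\rho$ determines their law. By Le Cam's two-point method [18, Chapter 2], if two problems have sample laws within total variation distance $1/2$, the minimax error is at least a constant times the distance between their gradients. Below, $c$ is a constant small enough for (A1), and $c'$ is then chosen small enough for (A3) and $|f_\rho|\le M/2$.

*Noise.* Let $\rho_X$ and all marginals be uniform. Put $\psi(x)=c\,\omega^{-s}\cos(\omega x^1)$ and $K(x,x')=\psi(x)\psi(x')$, where $\omega$ is a large constant multiple of $t^{a/(2rs)}$. Then $L=\tau I$ with $\tau\asymp\omega^{-2s}$. The functions
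$$F_\pm=\pm c'c\,\tau^r\omega^{-s-1}\sin(\omega x^1)$$
have gradients $\pm c'\tau^r(\psi,0,\dots,0)$, which satisfy (A3). Also $\|F_\pm\|_\infty\lesssim c't^{-1/2}$. The Kullback–Leibler divergence between the sample laws is therefore $\lesssim c'^2$, and Pinsker's inequality applies for small $c'$. The gradients are $2c'\tau^r\asymp t^{-a}$ apart.

*An unobserved ball.* Suppose that $\delta>0$. Let $\rho_X$ be uniform, and let $h$ be a small constant multiple of $\delta^{1/(n+s)}$. Take a smooth radial function $\varphi\ne0$ supported in the interior of $\mathbb B$. Put $\psi_l(x)=ch^s(\partial_l\varphi)(x/h)$ and $K(x,x')=\sum_{l\le n}\psi_l(x)\psi_l(x')$. By symmetry, the $\psi_l$ are orthogonal in $L^2(\rho_X)$ with equal norms. So $L=\tau I$ with $\tau\asymp h^{n+2s}$.

Obtain every marginal from $\rho_X$ by moving the mass of $h\mathbb B$ to one point of its boundary. The resulting distance is $\lesssim h^{n+s}$, hence at most $\delta$. The functions $F_\pm=\pm c'c\,\tau^rh^{s+1}\varphi(x/h)$ satisfy (A3) and produce identical sample laws. Their gradients are $\asymp\tau^r\asymp\delta^{r/\gamma}$ apart.

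*Two possible limit measures.* Again let $\delta>0$, and let $\omega$ be a large constant multiple of $\delta^{-1/s}$. Split each chord of $X$ parallel to the first axis into full periods and a remainder. This gives
$$\Big|\int_X\varphi(x)\cos(\omega x^1)\,dx\Big|\lesssim\omega^{-s}\|\varphi\|_{C^s}\qquad\text{for all }\varphi\in C^s(X).\tag{3.16}$$
Let $\rho_\pm$ have densities proportional to $1\pm\epsilon\cos(\omega x^1)$, with $\epsilon>0$ fixed and small enough for (A2). Let every marginal be the image of the uniform law under a measurable map sending $x$ to a point of $Q(x,\pi/\omega)$ at which $\sin(\omega x^1)$ vanishes. These three measures are within $O(\omega^{-s})$ of the uniform law in $\|\cdot\|_*$. So the marginal is within $\delta$ of both $\rho_+$ and $\rho_-$.

Put $\psi=\omega^{-s}\cos(\omega x^1)$ and $K(x,x')=c^2\{1+\psi(x)\psi(x')\}$. In the orthonormal basis $(c,c\psi)$ of $\mathcal H_K$, the operator $L_{\rho_\pm}$ acts on each coordinate by
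$$c^2\begin{pmatrix}1&m_\pm\\ m_\pm&v_\pm\end{pmatrix},\qquad m_\pm=\omega^{-s}\{\pm\epsilon/2+O(\omega^{-s})\},\quad0\le v_\pm\le\omega^{-2s},$$
by (3.16) at the frequencies $\omega$ and $2\omega$. Its top eigenvalue is $c^2\lambda_\pm$ with $\lambda_\pm=1+O(\omega^{-s})$. The corresponding eigenfunction is $1+b_\pm\psi$, where $b_\pm=m_\pm/(\lambda_\pm-v_\pm)$. Hence
$$F_\pm=c'\{x^1+b_\pm\omega^{-s-1}\sin(\omega x^1)\}$$
satisfies (A3) with $\rho_X=\rho_\pm$. The two functions agree wherever inputs can occur, so the sample laws coincide. Their gradients are $\asymp|b_+-b_-|\asymp\omega^{-s}\asymp\delta$ apart. □

The exponent $a$ is also optimal for a single fixed kernel. On $X=[-\pi,\pi]^n$ with the uniform law, take
$$K(x,x')=c^2\sum_{k\ge1}k^{-2}4^{-ks}\cos(2^kx^1)\cos(2^kx'^1).$$
Each cosine is an eigenfunction. The first example, applied with $2^k\asymp t^{a/(2rs)}$, gives the lower bound $t^{-a}(\log t)^{-2r}$ for all $t\ge2$.

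**Corollary 3.8.** *Let $r\ne\gamma$ and $0<\alpha<1$. Under the condition $\|\rho_X^{(i)}-\rho_X\|_*\le i^{-\alpha}$ for all $i$, the minimax rate in the worst case over kernels satisfying (A1) is $t^{-\min\{a,\,\alpha,\,\alpha r/\gamma\}}$, with constants that also depend on $\alpha$. It equals the rate for identically distributed data if and only if*
$$\alpha\ge\frac{s\max\{r,\gamma\}}{(2r+1)s+1}.$$

*Proof.* We have $\|\mu_t-\rho_X\|_*\le t^{-\alpha}/(1-\alpha)$, so Theorem 3.6 gives the upper bound. For the lower bound, apply Theorem 3.7 with $\delta=t^{-\alpha}$ and put $\rho_X^{(i)}=\rho_X$ for $i>t$. □

This threshold is always below $1/2$. For $r=1/2$ and $s=1$, it is $(n+1)/(3n+6)$.

Theorem 3.6 also covers dependent inputs, such as Markov chains or orbits of a dynamical system, provided that the outputs are independent with laws $\rho(\cdot|x_i)$ given all the inputs. One conditions on the inputs and applies the theorem with point masses as marginals and $\delta=\|\hat\mu-\rho_X\|_*$.

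## 4. Conclusions

Under (A1)–(A3), the minimax error of gradient learning in the RKHS norm has two parts. The noise contributes $t^{-a}$, with an exponent independent of the dimension. The drift contributes $\delta^{r/\gamma}$ through unobserved regions and $\delta$ through uncertainty about the limit measure. The constants may depend on the dimension, and optimality refers to the class of kernels satisfying (A1).

Two questions remain open. Our bounds differ by a factor $\sqrt{\log(4/\delta)}$ in the drift term when $r=\gamma$. Also, the one-pass algorithm is proved optimal only for $r\le1/2$ and $\mathcal E_T=O(T^a)$, and we do not know whether a recursion of the same cost can match the batch estimator in the remaining cases.
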